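# Learning Spectral Clustering from Noise: A Threshold for the Number of Irrelevant Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The similarity matrix used in spectral clustering can be learned from partitioned examples. Bach and Jordan do so by choosing the feature weights of a Gaussian kernel to minimize a spectral cost plus an $\ell_1$ penalty, and they report robustness to irrelevant features. We determine where this robustness must end.

Take $N$ training sets of $P$ points in $R$ clusters, with $D$ independent Gaussian irrelevant features. For fixed $R$, as $P\to\infty$ and then $N\to\infty$, there is a sharp threshold at $D=6(R-1)NP$. Above it, the penalized cost has infimum zero at every penalty level. The infimum is approached by kernels that use only noise, reproduce every training partition, and cluster new data at chance. Below it, for data such as concentric rings, whose clusters have comparable sizes and asymptotically equal means, weights of bounded $\ell_1$ norm have small cost only if a relevant weight stays bounded away from zero. For each fixed $N$, including $N=1$, we locate the transition up to a factor depending only on $R$.

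## 1 Introduction

Spectral clustering depends on a similarity matrix, and a few uninformative features can ruin that matrix. Bach and Jordan [1, 2] proposed to learn it from datasets with known partitions. They minimize a cost that compares the leading eigenvectors with the given partition, and they add an $\ell_1$ penalty to select features. In their experiment on two rings with up to 32 irrelevant features, even one training set gives a large improvement.

It is natural to ask how far this can go. In logistic regression, $\ell_1$ regularization tolerates a number of irrelevant features exponential in the number of labels [3]. We show that the spectral objective tolerates at most a linear number. Eigenvectors are insensitive to scale, so once the noise features can be weighted to make the cluster indicators their leading principal components, the weights can be shrunk until the penalty vanishes.

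The problem is thus to find the capacity of eigenvector fitting, in the sense in which Cover found the capacity of the perceptron [4]. Two lines of work come closest. The first studies weighted covariance matrices in which each weight is a function of the sample's projection on a target direction [5, 6]. At a fixed aspect ratio it obtains partial overlap with the target, whereas we allow arbitrary nonnegative weights and require exact alignment. The second is ellipsoid fitting, another semidefinite program with Gaussian rank-one data, whose sharp threshold was recently established [7–10]. There the number of vectors is quadratic in the dimension, and here it is linear. We know of no earlier threshold for our problem.

Section 2 states the result and relates small weights to a semidefinite program. Section 3 studies the random cone defined by the equality constraints of that program. Section 4 solves the program above the threshold. Section 5 proves the converse for the Gaussian kernel itself.

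## 2 Spectral cost and irrelevant features

### 2.1 The learning problem

We are given $N$ datasets of $P$ points. Dataset $n$ has a deterministic partition $e_n$ into $R\ge2$ nonempty clusters, and feature columns $x_{nf}\in\mathbb R^P$. A fixed number of features are deterministic and are called *relevant*. The other $D$ are *irrelevant*, and all their entries are independent standard Gaussians.

For a dataset with feature matrix $X$ and nonzero weights $\alpha\ge0$, let
$$W_{pq}(\alpha)=\exp\Big(-\sum_f\alpha_f(X_{pf}-X_{qf})^2\Big),\qquad d=W1,\qquad S=\operatorname{diag}(d)^{-1/2}W\operatorname{diag}(d)^{-1/2}.$$
The matrix $S$ is positive semidefinite, with leading unit eigenvector $u_1\propto\sqrt d$. Let $\Pi$ project onto its $R$ leading eigenvectors, with ties broken arbitrarily. Let $\mathcal V$ be the span of the cluster indicators, and let $\Pi_0$ project onto $\operatorname{diag}(d)^{1/2}\mathcal V$. The cost of [1] and the penalized objective are
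$$J(W,e)=\tfrac12\|\Pi-\Pi_0\|^2,\qquad \bar J(\alpha)=\frac1N\sum_nJ(W_n(\alpha),e_n),\qquad H(\alpha)=\bar J(\alpha)+\kappa\|\alpha\|_1 .$$
Unmarked norms are Euclidean or Frobenius. Eigenvalues are listed in decreasing order, and $\circ$ is the entrywise product. We write "w.h.p." for probability tending to one as $P\to\infty$ with $N$ and $R$ fixed.

Only the converse uses the following assumption.

**(A)** Each cluster contains at least a constant fraction of the points. In each dataset, each relevant feature is uniformly bounded, has empirical variance bounded away from zero, and has cluster means that differ by $o(1)$.

### 2.2 The threshold

**Theorem 1** *Fix $R\ge2$ and $\varepsilon\in(0,1]$. There is $N_0(R,\varepsilon)$ such that the following hold for every fixed $N\ge N_0$.*

*(a) Let $D\ge(6+\varepsilon)(R-1)NP$. W.h.p. there is a weight vector $\alpha$, supported on the irrelevant features, such that for every $n$*
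$$\lim_{t\downarrow0}J(W_n(t\alpha),e_n)=0,\qquad \lim_{t\downarrow0}\frac{\lambda_{R+1}(S_n(t\alpha))}{\lambda_R(S_n(t\alpha))}\le1-\gamma,$$
*where $\gamma>0$ does not depend on $P$.*

*(b) Let $D\le(6-\varepsilon)(R-1)NP$ and assume (A). For every $L$ there are $c_1,a_0>0$, not depending on $P$, such that w.h.p. $\bar J(\alpha)\ge c_1$ for all $\alpha$ with $0<\|\alpha\|_1\le L$ whose relevant weights are at most $a_0$.*

*For every $N\ge1$, part (a) holds with $6+\varepsilon$ replaced by a constant depending only on $R$, and part (b) holds with $6-\varepsilon$ replaced by $2-\varepsilon$.*

**Above the threshold.** For every $\kappa>0$ we have $\inf H=0$, so every fixed weight vector is beaten by pure noise. Now apply the weights in (a), at any scale, to a new dataset with fresh noise. If ties are broken symmetrically, the law of the output $\hat e$ is invariant under permutations of the points. The clustering error of [1] is
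$$\operatorname{dist}(e,\hat e)=R-\sum_{i,j}\frac{(e_i^\top\hat e_j)^2}{\|e_i\|^2\|\hat e_j\|^2}\in[0,R-1],$$
where $e_i,\hat e_j$ are cluster indicators. Hypergeometric second moments show that its expectation is $R-1-(R-1)^2/(P-1)$. Tuning the scale at test time preserves the invariance and does not help.

The failure extends to the power-method cost implemented in [1]. That cost replaces $\Pi$ by the projection obtained after $q$ iterations, started from subsets containing a fraction $\pi$ of each cluster. By (a) and the convergence bound of [1, Proposition 3], its limit along $t\alpha$ is at most $(R/\pi)(1-\gamma)^{2q}$, uniformly in $P$.

**Below the threshold.** Assume (A), and suppose a fixed $\alpha^*$ on the relevant features has $\bar J(\alpha^*)\to0$. Take $L=\|\alpha^*\|_1+1$ and $0<\kappa<c_1/L$. For large $P$, any $\alpha$ with $H(\alpha)\le\inf H+\kappa/2$ has $H(\alpha)\le\kappa L$. By (b), w.h.p. every such $\alpha$ gives some relevant feature a weight above $a_0$.

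These hypotheses hold for $P/R$ equally spaced points on each of $R$ concentric circles, with $\alpha^*=(a,a)$ and $a$ large. By symmetry, the range of $\Pi_0$ is invariant under $S$. It is the leading subspace because similarities between circles are $e^{-\Omega(a)}$, while each circle has spectral gap $\Omega(1/a)$.

### 2.3 Small weights and principal components

Put $r=R-1$, $k=rN$, $m=P-R$ and $M=km$. For each dataset, let $Y_n\in\mathbb R^{P\times r}$ and $Q_n\in\mathbb R^{P\times m}$ be orthonormal bases of $\mathcal V\cap1^\perp$ and $\mathcal V^\perp$. For irrelevant $f$, the vectors $g_{nf}=Y_n^\top x_{nf}$ and $z_{nf}=Q_n^\top x_{nf}$ are independent standard Gaussians. For weights $w\in\mathbb R^D$ on the irrelevant features, define
$$A_n(w)=\sum_fw_fg_{nf}g_{nf}^\top,\qquad B_n(w)=\sum_fw_fz_{nf}z_{nf}^\top,\qquad b(w)=\sum_fw_fc_f,$$
where $c_f=(z_{nf}g_{nf}^\top)_{n\le N}\in\mathbb R^M$. The next proposition is an instance of the flat limit of kernel matrices [11].

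**Proposition 1** *Suppose that $w\ge0$ satisfies*
$$b(w)=0,\qquad\lambda_{\min}(A_n(w))>\lambda_{\max}(B_n(w))\quad\text{for all }n.\tag{1}$$
*As $t\downarrow0$, we have $J(W_n(tw),e_n)\to0$ and $\lambda_{R+1}/\lambda_R\to\lambda_{\max}(B_n)/\lambda_{\min}(A_n)$. For small $t$, $e_n$ is the unique minimizer of $J(W_n(tw),\cdot)$.*

**Proof** Let $\Gamma=I-11^\top/P$ and $K=\sum_fw_fx_{nf}x_{nf}^\top$. Expanding the exponential gives $W-dd^\top/(1^\top d)=2t\,\Gamma K\Gamma+O(t^2)$, and hence
$$S=u_1u_1^\top+(2t/P)\Gamma K\Gamma+O(t^2).$$
By (1), $\Gamma K\Gamma=Y_nA_nY_n^\top+Q_nB_nQ_n^\top$, and $Y_n$ spans its leading $r$-dimensional subspace. This gives the eigenvalue ratio, and shows that $J(W_n(tw),e)\to\operatorname{dist}(e_n,e)$ for every partition $e$. ∎

To see where the constant 6 comes from, let $g_f=(g_{nf})_n\in\mathbb R^k$ and $\xi_f=(\|g_f\|^2-k)/\sqrt{2k}$. For $w\ge0$,
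$$\frac1k\sum_n\operatorname{tr}A_n(w)=\|w\|_1+\sqrt{2/k}\,\langle\xi,w\rangle.\tag{2}$$
This has to exceed the spectral edge of $B_n$, which will be close to $\|w\|_1+2\sqrt m\|w\|$. So we need $\langle\xi,w\rangle/\|w\|>\sqrt{2M}$. Subject to $w\ge0$ and $b(w)=0$, the best ratio will be close to $\sqrt{D/2-M}$. The two are equal at $D=6M$.

We use Gaussian concentration throughout: a 1-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. When a function is Lipschitz only on an event of probability $1-e^{-cP}$, we apply this to a Lipschitz extension. All such functions below have polynomially bounded moments, so the means change by $o(1)$.

## 3 Projection onto a random cone

By discarding or adding features, we may assume $D/M\to6\pm\varepsilon$. In Sections 3 and 4, $N$ is large and fixed, and constants depend only on $R$ and $\varepsilon$. We write $o_N(1)$ for a bound that does not depend on $P$ and tends to zero as $N\to\infty$. Put $\ell=\log N$ and $\eta=N^{-1/20}$. Note that $\sqrt{mD}$ is of order $D/\sqrt N$.

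### 3.1 An exact law

The constraints $b(w)=0$ are not Gaussian, but their symmetry suffices. The following lemma is a distributional form of the sign counting of Cover and Efron [12] and of the projection formula of Klivans and Swartz [13].

**Lemma 1** *Let $(v_f)$ be finitely many independent symmetric random vectors in $\mathbb R^j$, each giving probability zero to every hyperplane through the origin. Let $\theta$ be an independent standard Gaussian vector, and let $\beta$ be its projection onto $\{\beta\ge0:\sum_f\beta_fv_f=0\}$. Let $T$ be an independent uniformly random set of indices, and put*
$$\mathcal L_T=\Big\{\beta:\operatorname{supp}\beta\subseteq T,\ \sum_f\beta_fv_f=0\Big\}.$$
*Then $\dim\mathcal L_T=(|T|-j)_+$ almost surely, and $\beta$ has the law of the entrywise absolute value of $\operatorname{Proj}_{\mathcal L_T}\theta$.*

**Proof** Almost surely any $j$ of the $v_f$ are linearly independent, which gives the dimension. The projection $\beta$ is characterized by the existence of a multiplier $U$ with
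$$\beta_f=(\theta_f+\langle v_f,U\rangle)_+,\qquad\sum_f\beta_fv_f=0.\tag{3}$$

Fix $T$ with $|T|>j$. There is a unique $U_T$ such that $\operatorname{Proj}_{\mathcal L_T}\theta$ agrees on $T$ with $y_f=\theta_f+\langle v_f,U_T\rangle$. Almost surely no $y_f$ is zero. Off $T$ this holds because $U_T$ does not depend on $\theta_f$. On $T$ it holds because no coordinate in $T$ vanishes identically on $\mathcal L_T$.

Replace each pair $(\theta_f,v_f)$ by $(s_f\theta_f,s_fv_f)$, with $s_f=\pm1$. By (3), the new projection has support $T$ exactly when $s_fy_f$ is positive on $T$ and negative off $T$. This holds for exactly one sign vector, and the projection is then $|\operatorname{Proj}_{\mathcal L_T}\theta|$. The sign vectors that arise from no such $T$ give zero, since nonzero points of the cone have support larger than $j$. Sign changes preserve the law of the data, so averaging over them proves the claim. ∎

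### 3.2 Primal and dual estimates

Write $\rho_f=\|g_f\|/\sqrt k$ and $\hat g_f=g_f/\rho_f$. Call $f$ *regular* if $|\rho_f-1|\le N^{-1/4}$ and $\|\hat g_{nf}\|\le N^{1/10}$ for all $n$. This has probability $1-o_N(1)$. We condition on the set $\mathcal G$ of regular features. For $f\in\mathcal G$, the norm $\rho_f$ remains independent of $c_f/\rho_f$.

For $f\in\mathcal G$, let $\theta^0_f$ be the increasing function of $\rho_f$ that has a standard Gaussian law. Put $\theta_f=\sqrt{1-\eta^2}\,\theta^0_f+\eta\zeta_f$, where $\zeta$ is a new standard Gaussian vector. Put $\theta_f=0$ off $\mathcal G$. By the central limit theorem and bounded fourth moments, $\mathbb E(\xi_f-\theta_f^0)^2=o_N(1)$ on $\mathcal G$. The law of large numbers then gives, w.h.p.,
$$\|\xi-\theta\|\le o_N(1)\sqrt D.\tag{4}$$
For $U=(U_n)\in\mathbb R^M$ and $f\in\mathcal G$, let
$$h_f(U)=\langle c_f/\rho_f,U\rangle=\sum_nz_{nf}^\top U_n\hat g_{nf}.$$

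**Lemma 2** *There is a constant $\tau>0$ such that w.h.p., for every unit $U$, fewer than $3M/2$ regular features have $|h_f(U)|\le\tau$.*

**Proof** Given the $g_f$, the variable $h_f(U)$ is Gaussian with variance $s_f^2=\sum_n\|U_n\hat g_{nf}\|^2$. W.h.p. $\sum_{\mathcal G}\hat g_f\hat g_f^\top\preceq2DI$, so $\sum s_f^2\le2D$ for all unit $U$. Then $\|h(U)\|_1$ has mean at most $\sqrt2D$ and is $\sqrt{2D}$-Lipschitz in $z$. A $1/2$-net gives w.h.p. $\|h(U)\|_1\le CD\|U\|$ for all $U$.

Before conditioning on regularity, $\rho_f^2s_f^2$ is a convex combination $\sum_i\pi_i\nu_i^2$ of squared independent standard Gaussians. By Markov's inequality for its Laplace transform,
$$\Pr(\rho_fs_f\le t)\le e^{1/2}\prod_i(1+\pi_i/t^2)^{-1/2}\le e^{1/2}t.$$
For regular $f$ it follows that $\Pr(|h_f(U)|\le t)\le\mathbb E\min(1,t/s_f)\le Ct^{0.9}$.

Take a $c\tau$-net of the unit sphere, with $c$ small enough that rounding to it changes at most $M/4$ coordinates of $h$ by more than $\tau$. If the conclusion fails, some net point has $5M/4$ coordinates of size at most $2\tau$. This has probability at most $(C/\tau)^M2^D(C\tau^{0.9})^{5M/4}$, which tends to zero for small $\tau$. ∎

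**Proposition 2** *Let $\beta$ be the projection of $\theta$ onto the cone*
$$\mathcal C=\Big\{\beta\ge0:\operatorname{supp}\beta\subseteq\mathcal G,\ \sum_f\beta_fc_f/\rho_f=0\Big\}.$$
*The following hold w.h.p.*

*(i) On $\mathcal G$, $\beta=(\theta+h(U))_+$ with $\|U\|\le C$. Moreover $\langle\theta,\beta\rangle=\|\beta\|^2=D/2-M\pm o_N(1)D$.*

*(ii) $\|(\beta-\ell)_+\|\le N^{-10}\sqrt D$. If $D\ge6M$, at least $7M/4$ coordinates of $\beta$ exceed $1/100$.*

*(iii) Every $w\ge0$ satisfies $\langle\xi,w\rangle\le\big(\sqrt{D/2-M}+o_N(1)\sqrt D\big)\|w\|+C\|b(w)\|$.*

**Proof** (i) Apply Lemma 1. The support has size $|T|=|\mathcal G|/2+o(D)\ge2M$, and given $T$, $\|\beta\|^2$ is $\chi^2$ with $|T|-M$ degrees of freedom. On the support, $h(U)=\beta-\theta$, and $\|\beta-\theta\|\le\|\theta\|\le2\sqrt D$. Lemma 2 gives $\tau\|U\|\sqrt{M/2}\le2\sqrt D$.

(ii) Given $\mathcal L_T$, the coordinates of $\operatorname{Proj}_{\mathcal L_T}\theta$ are Gaussian. Their variances $\sigma_f^2$ are at most one and sum to $\dim\mathcal L_T$. Concentration gives the first claim.

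For $0\le v\le1$ we have $\Pr(|\mathcal N(0,v)|\ge t)\ge v-t$. Indeed, $1-0.8t/\sqrt v-v+t$ is concave in $v$ and nonnegative at $v=t$ and $v=1$. The expected number of coordinates of size at least $1/50$ is therefore at least $\dim\mathcal L_T-D/50\ge1.8M$. Now apply concentration to $\sum_f\min\{1,(100|\beta_f|-1)_+\}$, which is $100\sqrt D$-Lipschitz.

(iii) Project the vectors $c_f/\rho_f$, $f\in\mathcal G$, onto the orthogonal complement of $\{c_f:f\notin\mathcal G\}$. This subspace is independent of them and has dimension at least $M-o_N(1)D$. The proof of (i) gives a multiplier $U'$ in it with $\|U'\|\le C$ and
$$\|(\theta+h(U'))_+\|^2\le D/2-M+o_N(1)D.$$
For $w\ge0$,
$$\sum_{\mathcal G}w_f\rho_f\theta_f+\langle U',b(w)\rangle=\sum_{\mathcal G}w_f\rho_f\big(\theta_f+h_f(U')\big)\le(1+N^{-1/4})\|w\|\,\|(\theta+h(U'))_+\|.$$
Conclude with (4). ∎

## 4 Fitting the partitions with noise

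We now prove Theorem 1(a). The weights $\beta$ depend on the vectors $z_{nf}$, and this dependence could create a large eigenvalue in $B_n$. We first rule this out.

### 4.1 The spectral edge for dependent weights

**Lemma 3** *Let $Z\in\mathbb R^{D\times m}$, with rows $z_f$, and $\zeta\in\mathbb R^D$ be independent standard Gaussians. Fix vectors $\hat g_f\in\mathbb R^r$ of norm at most $N^{1/10}$ and a 2-Lipschitz map $\Phi:\mathbb R^D\to[0,2\ell]^D$. Put $w(U)=\Phi\big(\eta\zeta+(z_f^\top U\hat g_f)_f\big)$. W.h.p., for all $U\in\mathbb R^{m\times r}$, the vector $w=w(U)$ satisfies*
$$\lambda_{\max}(Z^\top\operatorname{diag}(w)Z)\le\|w\|_1+2\sqrt m\|w\|+o_N(1)\sqrt{mD}+N^{9/20}D\|U\|^2.$$

**Proof** We work on the event $\|Z\|_{\rm op}\le2\sqrt D$. The left side is at most $8\ell D$, so we may assume $\|U\|\le N^{-1/5}$.

*Independent weights.* The vector $w^0=w(0)$ is independent of $Z$. Write
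$$\lambda_{\max}(Z^\top\operatorname{diag}(w^0)Z)=\max_{x,\ \|v\|=1}\Big(2x^\top Zv-\sum_fx_f^2/w^0_f\Big),$$
with $x$ supported on $\operatorname{supp}w^0$. The Sudakov–Fernique inequality states that, for Gaussian processes with equal means, larger increment variances give a larger expected supremum [14]. It lets us replace $x^\top Zv$ by $\langle x,\nu\rangle+\|x\|\langle v,\nu'\rangle$, with $\nu,\nu'$ independent standard Gaussians. For $t>2\ell$, the bound $2\|x\|\|\nu'\|\le\|x\|^2/t+t\|\nu'\|^2$ then gives
$$\mathbb E_Z\lambda_{\max}\le tm+\sum_f\frac{w_f^0}{1-w^0_f/t}\le\|w^0\|_1+tm+\frac{\|w^0\|^2}{t-2\ell}.$$
Optimizing $t$ gives $\|w^0\|_1+2\sqrt m\|w^0\|+2\ell m$. Since $\sqrt{\lambda_{\max}}$ is $\sqrt{2\ell}$-Lipschitz in $Z$, this bound holds w.h.p. up to $o(P)$.

*The correction.* Let $\Delta=w(U)-w^0$. Then $\|\Delta\|_\infty\le2\ell$ and $\|\Delta\|\le4N^{-1/10}\sqrt D$, so replacing $\|w^0\|$ by $\|w\|$ costs $o_N(1)\sqrt{mD}$. It remains to bound $\sum_f\Delta_f((Zv)_f^2-1)$ for all unit $v$. With $\nu$ now a scalar standard Gaussian, decompose
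$$t^2-1=\chi(t)+(t^2-\ell^2)_+-\mathbb E(\nu^2-\ell^2)_+,\qquad\chi(t)=\min(t^2,\ell^2)-\mathbb E\min(\nu^2,\ell^2).$$
For fixed $v$, the norm $\|(|Zv|-\ell/2)_+\|$ is 1-Lipschitz in $Z$ and has mean at most $\sqrt D/N$. A $1/N$-net bounds it by $C\sqrt{m\ell}$ for all $v$. Since $(t^2-\ell^2)_+\le4(|t|-\ell/2)_+^2$, the last two terms of the decomposition contribute at most $C\ell^2m=o_N(1)\sqrt{mD}$.

Let $\Psi(U,v)=\langle\Delta,\chi(Zv)\rangle$, and fix $U,v$. The Gaussian pairs $\big(\eta\zeta_f+z_f^\top U\hat g_f,\ (Zv)_f\big)$ are independent across $f$. Each has squared correlation at most $N^{3/10}\|U\|^2$. The function $\chi$ is even and centered, with variance at most 2, so its Hermite expansion starts at degree two. Hence the conditional expectation of $\chi((Zv)_f)$, given the argument of $\Phi$, has $L^2$ norm at most $\sqrt2N^{3/10}\|U\|^2$. Since $\mathbb E\langle w^0,\chi(Zv)\rangle=0$,
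$$|\mathbb E\Psi(U,v)|\le3\ell N^{3/10}D\|U\|^2.$$

The function $\chi$ is bounded by $\ell^2$ and is $2\ell$-Lipschitz. On our event, $\Psi$ is therefore Lipschitz in $(\zeta,Z)$ with constant
$$C\ell^2\sqrt D\,(\eta+N^{-1/10})+C\ell N^{-1/10}\sqrt D\le C\ell^2\eta\sqrt D.$$
A $1/N$-net of the pairs $(U,v)$ has $e^{Cm\ell}$ points. W.h.p. all deviations of $\Psi$ from its mean on the net are at most $C\ell^{5/2}\eta\sqrt{mD}$. Rounding to the net changes $\Psi$ by at most $C\ell^2N^{-9/10}D$. Both errors are $o_N(1)\sqrt{mD}$. ∎

### 4.2 A solution on average

Let $\beta,U$ be as in Proposition 2. Put $w^1_f=\min(\beta_f,\ell)/\rho_f$ on $\mathcal G$, and $w_f^1=0$ elsewhere. Then
$$\|w^1-\beta\|\le o_N(1)\sqrt D,\qquad\|b(w^1)\|\le2\sqrt{kD}\,\|(\beta-\ell)_+\|\le N^{-9}D.\tag{5}$$

Fix $n$, and let $\mathcal C_n$ be the cone $\mathcal C$ with the constraints of dataset $n$ removed. By (3), $\beta$ is the projection of $\theta+(z_{nf}^\top U_n\hat g_{nf})_f$ onto $\mathcal C_n$. Condition on all the $g_f$ and on the other datasets. Projection is 1-Lipschitz, so $w^1$ has the form $w(U_n)$ of Lemma 3, with $\hat g_f$ set to zero off $\mathcal G$.

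Average the resulting bounds over $n$. Since $\sum_n\|U_n\|^2\le C$, the last term of the lemma averages to at most $CN^{-11/20}D=o_N(1)\sqrt{mD}$. By (2), (4), (5) and Proposition 2(i),
$$\begin{aligned}\frac1N\sum_n\lambda_{\max}(B_n(w^1))-\frac1k\sum_n\operatorname{tr}A_n(w^1)&\le-\sqrt{2/k}\,\|\beta\|\big(\|\beta\|-\sqrt{2M}\big)+o_N(1)\sqrt{mD}\\&\le-c\sqrt{mD}.\end{aligned}\tag{6}$$
The last step uses $\|\beta\|^2\ge(2+\varepsilon/3)M$.

### 4.3 An exact solution for every dataset

We first show that any small residual can be cancelled. For some constant $c_0>0$,
$$\{b(\Delta):\Delta\in[0,3\ell]^D\}\ \text{contains the ball of radius }c_0D\text{ about }0.\tag{7}$$
By Proposition 2(ii), $w^1\ge1/200$ on a set $T$ of at least $7M/4$ features. Consider the vectors supported on $T$ with entries of size at most $1/200$. Their image under $b$ is convex. By Lemma 2, its support function at any unit $U$ is
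$$\frac1{200}\sum_{f\in T}\rho_f|h_f(U)|\ge\frac{\tau M}{1600}.$$
The image thus contains a ball of radius $2c_0D$. Adding $w^1$ and using (5) proves (7).

Next we pass from the average in (6) to every dataset and every direction. Put $\omega=12\ell/c_0$. Let $\Xi=(\Xi_n)$ range over tuples of positive semidefinite $r\times r$ matrices with total trace one, and define
$$\mathrm{val}(\Xi)=\min_{w\in[0,2\ell]^D}\Big\{\sum_n\big[\operatorname{tr}(\Xi_n)\lambda_{\max}(B_n(w))-\langle\Xi_n,A_n(w)\rangle\big]+\omega\|b(w)\|\Big\}.$$
When all the Gaussian data matrices have operator norm at most $2\sqrt D$, this is an $O(\sqrt P)$-Lipschitz function of the data and an $O(P)$-Lipschitz function of $\Xi$. These implied constants may depend on $N$. The dimension of $\Xi$ is fixed, so w.h.p. $\mathrm{val}=\mathbb E\,\mathrm{val}+o(P)$ uniformly in $\Xi$.

The function $\mathbb E\,\mathrm{val}$ is concave. It is invariant under permutations of the datasets and orthogonal conjugation of each $\Xi_n$. It is therefore largest at $\Xi_n=I/k$, where (5) and (6) bound it by $-c\sqrt{mD}$. The expression in braces is convex in $w$ and affine in $\Xi$. The minimax theorem gives w.h.p. a vector $w\in[0,2\ell]^D$ with
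$$\max_n\big[\lambda_{\max}(B_n(w))-\lambda_{\min}(A_n(w))\big]+\omega\|b(w)\|\le-c\sqrt{mD}.\tag{8}$$

By (7), there is $\Delta\ge0$ with $b(\Delta)=-b(w)$ and $\|\Delta\|_\infty\le\omega\|b(w)\|/(4D)$. Adding $\Delta$ raises each $\lambda_{\max}(B_n)$ by at most $\omega\|b(w)\|$ and lowers no $\lambda_{\min}(A_n)$. Thus $w+\Delta$ satisfies (1) with gap $c\sqrt{mD}$.

By (8), $\omega\|b(w)\|\le8\ell D$. Hence $w+\Delta\le4\ell$ and $\lambda_{\min}(A_n(w+\Delta))\le16\ell D$, so the relative gap is bounded below independently of $P$. Proposition 1 now gives Theorem 1(a).

For arbitrary $N$, add artificial datasets until there are at least $N_0(R,1)$ of them. This shows that $D\ge7N_0(R,1)(R-1)NP$ always suffices. ∎

## 5 Below the threshold

We now prove Theorem 1(b). The weights need not be infinitesimal, so we must control the nonlinear kernel. In this section, constants may also depend on $N$, $L$ and the constants in (A). We omit the index $n$ when considering one dataset.

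Put $K=X\operatorname{diag}(\alpha)X^\top$, $a_p=e^{-K_{pp}}$ and $\mu=\|\alpha\|_\infty$, so that $W_{pq}=a_pa_qe^{2K_{pq}}$. A $P\times O(P)$ matrix of i.i.d. centered entries with finite fourth moment has norm $O(\sqrt P)$ w.h.p. [15]. We may therefore assume that $\|X\|_{\rm op}$ and $\|X\circ X-11^\top\|_{\rm op}$ are at most $C\sqrt P$. We may also assume that every column has empirical variance at least $c$ and empirical fourth moment at most $C$.

For all $\|\alpha\|_1\le L$ we then have
$$\lambda_2(S)\ge c\mu.\tag{9}$$
To see this, let $x$ be a column of weight $\mu$. The Schur product theorem gives
$$W\succeq aa^\top+2\mu(a\circ x)(a\circ x)^\top.$$
For every unit $(s,t)$, we have $\sum_p(s+tx_p)^2\ge cP$. By the fourth moment bound, half of this lower bound survives the removal of any sufficiently small fixed fraction of the points. Since $\operatorname{tr}K\le CP$, all points outside such a fraction have $a_p\ge c$. The Gram matrix of $a$ and $a\circ x$ is thus at least $cPI$. It follows that $\lambda_2(S)\ge\lambda_2(W)/P\ge c\mu$.

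### 5.1 Large weights

**Proposition 3** *Assume (A) and $D=O(P)$. For every $L$ there are $\Lambda\ge1$ and $a_0>0$ such that w.h.p. $J(W(\alpha),e)\ge1/2$ whenever $\|\alpha\|_1\le L$, $\|\alpha\|_\infty\ge\Lambda/P$, and all relevant weights are at most $a_0$.*

**Proof** Fix a small $\vartheta>0$ and set $a_0=\vartheta$. The constants below do not depend on $\vartheta$. We show that for large $\Lambda$, every column $y$ of $Y$ satisfies
$$y^\top Wy\le C(1+\vartheta\mu P).\tag{10}$$

Let $\bar\mu\in[\mu,2\mu)$ be a power of two. Round $\alpha$ down to multiples of $\vartheta\bar\mu$, and write $\alpha=\alpha'+\alpha''$, where $\alpha''$ is the remainder. Then $W=W'\circ W''$.

Expanding the exponential gives $W''=a''a''^\top+K''\circ\Theta$, where $\Theta\succeq0$ has diagonal at most 2. We have $\|K''\|_{\rm op}\le C\vartheta\mu P$. The bound on $X\circ X-11^\top$ gives
$$\|a''-e^{-\|\alpha''\|_1}1\|^2\le CP\|\alpha''\|^2\le C\vartheta\mu P.$$
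Since $\|y\|_\infty\le C/\sqrt P$ and $\|W'\|_{\rm op}\le P$, the Schur product theorem yields
$$y^\top Wy\le(a''\circ y)^\top W'(a''\circ y)+2\|K''\|_{\rm op}\le2y^\top W'y+C\vartheta\mu P.$$

Fix $\alpha'$, and let $\phi$ be the feature map of its kernel. Then $(y^\top W'y)^{1/2}=\|\sum_py_p\phi(X_p)\|$ is $\sqrt{2\bar\mu}$-Lipschitz in $X$. Its mean square is at most $1+y^\top W^{\rm rel}y$, where $W^{\rm rel}$ uses only the relevant weights in $\alpha'$. By (A), $y^\top x_f=o(\sqrt P)$ for relevant $f$. A first-order expansion therefore gives
$$y^\top W^{\rm rel}y=2\sum_{f\ \rm relevant}\alpha'_f(y^\top x_f)^2+O(a_0\bar\mu P)\le C\vartheta\bar\mu P.$$
Hence $y^\top W'y\le C(1+\vartheta\bar\mu P)$ except with probability $2e^{-\vartheta P}$.

For each of the $O(\log P)$ values of $\bar\mu$, the vector $\alpha'/(\vartheta\bar\mu)$ has $O(P)$ nonnegative integer entries with sum at most $LP/(\vartheta\Lambda)$. For large $\Lambda$ there are at most $e^{\vartheta P/2}$ such vectors. A union bound proves (10).

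Suppose now that $J<1/2$. Let $u=\Pi_0u_2$, where $u_2$ is the second eigenvector of $S$. Then $\|u\|^2\ge1-J>1/2$, so
$$u^\top Su\ge\lambda_2(S)(u_2^\top u)^2\ge\lambda_2(S)\|u\|^2/2.$$
Write $u=\operatorname{diag}(d)^{1/2}v$, with $v\in\mathcal V$ and $d^\top v=0$. By (10),
$$u^\top Su=v^\top Wv\le(\Gamma v)^\top W(\Gamma v)\le C(1+\vartheta\mu P)\|v\|^2.$$
By Jensen's inequality, the average degree in each cluster is at least $cP$, so $\|u\|^2\ge cP\|v\|^2$. With (9), we obtain $c\le C(1/\Lambda+\vartheta)$. This is false for small $\vartheta$ and large $\Lambda$. ∎

### 5.2 Uniform linearization for small weights

It remains to treat $\sigma:=P\mu\in(0,\Lambda]$, where $\|K\|_{\rm op}\le C\sigma$. Constants may now depend on $\Lambda$. Let $w$ be the irrelevant part of $\alpha$. Put
$$s=\operatorname{tr}K/P,\qquad\varphi(t)=e^{2t}-1-2t,\qquad E=(\varphi(K_{pq}))_{pq}-\varphi(s)I.$$
For fixed weights, the linearization of high-dimensional kernels is due to El Karoui [16]. We need it for all weights at once, and use concentration at speed $P^2$, as in [17].

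**Lemma 4** *Fix $\vartheta>0$. There is $\pi>0$ such that w.h.p., uniformly over $0<\sigma\le\Lambda$,*
$$\|(K_{pp}-s)_p\|+\|E\|+\sqrt P\|EY\|=O(\sqrt{\log P}),\tag{11}$$
$$\lambda_{\lceil\pi P\rceil}(K)\ge\|w\|_1+2\sqrt P\|w\|-\vartheta\sigma.\tag{12}$$

**Proof** Let $G(K)$ be $O(1)$-Lipschitz in Frobenius norm on sets of bounded operator norm. On $\|X\|_{\rm op}\le C\sqrt P$, it is $O(P^{-1/2})$-Lipschitz in $X$. A grid of mesh $P^{-3}$ for $\alpha$ has $e^{O(P\log P)}$ points. W.h.p., $G(K(\alpha))$ is therefore within $O(\sqrt{\log P})$ of its median for every $\alpha$.

Each term in (11) is such a function. For the third, use $|\varphi'(t)|\le C|t|$, the bound $O(P^{-1/2})$ on the entries of $Y$, and Cauchy–Schwarz in each row. The relevant features change $K$ by $O(1)$ in Frobenius norm, so we may ignore them when bounding the medians.

The variables $K_{pq}$ for $p\ne q$, and $K_{pp}-\|w\|_1$, have $L^j$ norms $O(P^{-1/2})$ for each fixed $j$, and bounded exponential moments. Thus $\mathbb E E_{pq}^2=O(P^{-2})$ and $\mathbb E E_{pp}^2=O(P^{-1})$. Given point $p$, the entries $E_{pq}$, $q\ne p$, are i.i.d. Since $Y^\top1=0$, each row of $EY$ has mean square norm $O(P^{-2})$. All three medians are $O(1)$, which proves (11).

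For (12), scale so that $\sigma=1$. Drop the relevant features, which only lowers the eigenvalues. Consider a sequence along which the empirical law of the numbers $Pw_f\in[0,1]$ converges. By the Marchenko–Pastur theorem, the spectral law of $K$ converges in probability to the compactly supported law with free cumulants $\kappa_j=\lim P^{j-1}\sum_fw_f^j$ [15, 18].

The central moments of this law are sums, over noncrossing partitions without singletons, of products of these nonnegative cumulants. The even moments therefore dominate those of a semicircle law of variance $\kappa_2$, so the support reaches distance $2\sqrt{\kappa_2}$ from the mean. The odd moments are nonnegative, so it reaches at least as far to the right as to the left. Its right endpoint is thus at least $\kappa_1+2\sqrt{\kappa_2}$.

By compactness, there is $\pi>0$ such that for all large $P$ and each fixed $w\in[0,1/P]^D$,
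$$\lambda_{\lceil2\pi P\rceil}(K)\ge\|w\|_1+2\sqrt P\|w\|-\vartheta/2$$
with probability at least $3/4$. Take $G$ to be $\sqrt P$ times the mean of the eigenvalues with indices from $\lceil\pi P\rceil$ to $\lceil2\pi P\rceil$. It is $O(1)$-Lipschitz by the Hoffman–Wielandt inequality, so the uniform bound above gives (12). ∎

### 5.3 Proof of the converse

Suppose that $0<\sigma\le\Lambda$ and $J(W_n(\alpha),e_n)\le\vartheta^2$ for every $n$. We derive a contradiction for small $\vartheta$. Constants do not depend on $\vartheta$, and all $o(\cdot)$ terms are uniform in $\alpha$.

Let $V=2K+\varphi(s)I+E$. The power series of $\varphi$ gives $\|E\|_{\rm op}\le C\sigma^2$ and $\|V\|_{\rm op}\le C\sigma$. Taking the better of this bound and (11), we get $\|EY\|=o(\sigma)$ and $\|E\|=o(\sigma\sqrt P)$. We have
$$PS=\Omega(11^\top+V)\Omega,\qquad\Omega\text{ diagonal},\qquad\Omega_{pp}^2=\frac{Pa_p}{1^\top a+(Va)_p}.$$
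The $\Omega_{pp}$ are bounded above and below, and (11) gives $\|\Omega-I\|=O(\sqrt{\log P})$. Likewise, $\sqrt d$ is proportional to a vector within $O(\sqrt{\log P})$ of $1$. Unit vectors in $\mathcal V$ have entries $O(P^{-1/2})$, so $\Omega^{\pm1}$ moves them by $o(1)$. For the same reason,
$$u_1=1/\sqrt P+o(1),\qquad\Pi_0-u_1u_1^\top=YY^\top+o(1).$$

Let $\tilde S=P(S-u_1u_1^\top)$. The equation $Su_1=u_1$ shows that the component of $\Omega1$ orthogonal to $u_1$ has norm $O(\sigma/\sqrt P)$. Hence
$$\|\tilde S-\Gamma\Omega V\Omega\Gamma\|_{\rm op}=o(\sigma).\tag{13}$$
By (A), the relevant features contribute $o(\sigma)$ to $KY$. It follows that
$$Y^\top\tilde SY=2A_n(w)+\varphi(s)I+o(\sigma),\qquad\|\tilde S-2K-\varphi(s)I\|=o(\sigma\sqrt P).\tag{14}$$

The projection $\Pi-u_1u_1^\top$ onto the $r$ leading eigenvectors of $\tilde S$ is within $2\vartheta$ of $YY^\top$, and $\|\tilde S\|_{\rm op}\le C\sigma$. This has three consequences.

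First, the columns of $\tilde SY$ lie within $C\vartheta\sigma$ of $\mathcal V$. By (13), so do those of $\Omega VY$, and hence those of $VY$ and $KY$. Multiplying by $Q^\top$, for each dataset, gives
$$\|b(w)\|\le C\vartheta\sigma.\tag{15}$$

Second, $\lambda_{\min}(Y^\top\tilde SY)\ge\lambda_r(\tilde S)-C\vartheta\sigma$. Weyl's inequality and the Frobenius bound in (14) give $\lambda_r(\tilde S)\ge2\lambda_{\lceil\pi P\rceil}(K)+\varphi(s)-o(\sigma)$. By (12) and (14),
$$\lambda_{\min}(A_n(w))\ge\|w\|_1+2\sqrt P\|w\|-C\vartheta\sigma.\tag{16}$$

Third, (9) gives $\lambda_{\max}(Y^\top\tilde SY)\ge\|\tilde S\|_{\rm op}-C\vartheta\sigma\ge c\sigma$. By Cauchy–Schwarz, both $\operatorname{tr}A_n(w)$ and $\varphi(s)$ are at most $C\sqrt P\|w\|+o(\sigma)$. By (14), therefore, $\sigma\le C\sqrt P\|w\|$, and in particular $w\ne0$.

Averaging (16) over $n$ and using (2), we obtain
$$\langle\xi,w\rangle\ge\big(\sqrt{2k}-C\vartheta\big)\sqrt P\,\|w\|.\tag{17}$$
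For $N\ge N_0$ and $D/M\to6-\varepsilon$, Proposition 2(iii) and (15) give
$$\langle\xi,w\rangle\le\big(\sqrt{(2-\varepsilon/3)k}+C\vartheta\big)\sqrt P\,\|w\|.$$
These inequalities are incompatible for small $\vartheta$. Together with Proposition 3, this proves Theorem 1(b) with $c_1=\vartheta^2/N$.

The derivation of (17) did not require $N$ to be large. For any $N$ and $D/M\to2-\varepsilon$, it contradicts $\langle\xi,w\rangle\le\|\xi\|\|w\|=(1+o(1))\sqrt D\|w\|$. This proves the remaining assertion of Theorem 1. ∎

## 6 Conclusion

We have shown that, with many large training sets, the penalized spectral cost is minimized by noise once there are more than $6(R-1)$ irrelevant Gaussian features per labelled point. Under (A), and for weights of bounded $\ell_1$ norm, this constant cannot be lowered. No choice of penalty level prevents the failure, because the spurious solutions have vanishing norm. Proposition 3 shows what does prevent it: under the added constraint $\|\alpha\|_\infty\ge\Lambda/P$, the conclusion of Theorem 1(b) holds for any $D=O(P)$.

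Our results concern the objective, not the path of a local optimizer. Below the threshold they show that a relevant feature is retained, but they do not bound the test error. The sharp constant for a single training set, and the extension to non-Gaussian noise, remain open.
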